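\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\cl}{cl}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ur}{\underline{r}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Region of Attraction of Load Tap Changer Dynamics in the Reactive Power Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the region of attraction (ROA) of a meshed network of load tap changers (LTCs) in the lossless reactive power model. The known estimate is a union of orthants. We show that this union, without its unstable equilibria, is exactly the set of states that recover for all LTC time constants. We then go beyond it. For given time constants and a load strictly below the loadability limit, we enclose the exact ROA between an inner and an outer set, both defined by a finite time horizon. On bounded sets, their gap closes exponentially at an explicit rate that does not involve the number of buses. A gap $\epsilon$ is reached at horizon $O(\log^3(2N/\epsilon))$, where $N$ is the total load divided by the smallest load and the constant is polynomial in three conditioning parameters. For bounded parameters, polylogarithmically many linear solves therefore decide membership in the exact ROA up to tolerance $\epsilon$. For discrete LTCs whose deadbands are at least one tap step wide, we exclude hunting and give a necessary and sufficient condition for recovery under all switching schedules.
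\end{abstract}

\begin{IEEEkeywords}
Voltage stability, load tap changer, region of attraction, monotone systems.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{heavily} loaded grid can survive the first seconds of a contingency and still collapse minutes later. Load tap changers (LTCs) are often responsible. Each one restores its own secondary voltage, and in doing so draws more current through a weakened network. Collapse can follow even when a stable equilibrium exists, because the taps may lie outside its region of attraction (ROA) \cite{vc}. An operator therefore needs to know on which side of the ROA boundary the taps are.

Liu and Vu \cite{liu} showed that certain orthants lie in the ROA, provided that they contain no second equilibrium. Cui, Zamzam, Cavraro and Bernstein \cite{cui} removed this proviso for generic networks, proved that the stable equilibrium is unique, and tested membership in the union of the orthants by a second-order cone program. To our knowledge this is the best estimate for general networks. It is an inner estimate that ignores the time constants, and it gives no verdict on a state that fails the test. Discrete LTCs were studied in \cite{vournas}, with explicit results for three-bus radial systems. Their rigorous treatment in general networks is left open in \cite{cui}.

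General methods also bear on the problem. Under hyperbolicity and transversality hypotheses, the ROA boundary consists of stable manifolds of unstable equilibria \cite{chiang}, but an LTC network can have exponentially many of these. An inner estimate can be enlarged by flowing it backward \cite{genesio}, and for monotone systems sampled trajectories give inner and outer estimates \cite{sootla}. Matveev \emph{et al.} \cite{matveev} simulate a different monotone system, with the same equilibria as ours, to find the high-voltage solution. We know of no bound, in terms of network data, on how long an LTC trajectory must be followed before its fate is known. The difficulty is that it may pass near many saddles in succession and linger at each.

This paper makes three contributions, all in the model of \cite{cui}. First, we prove a converse to the orthant theorem: every state outside the union collapses for some time constants (Theorem~\ref{thm:all}). Any larger estimate must therefore use the time constants. Second, as our main result, we approximate the exact ROA for given time constants from both sides, assuming a positive loading margin (Theorem~\ref{thm:main}). The inner approximations start from the estimate of \cite{cui} and converge exponentially on bounded sets. For fixed conditioning, the horizon needed is polylogarithmic in the tolerance and in the ratio of total to smallest load. Third, for discrete LTCs with deadbands at least one step wide, we determine exactly which states recover under all schedules (Theorem~\ref{thm:disc}).

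Section~\ref{sec:model} sets up the model. Section~\ref{sec:roa} characterizes the ROA, Section~\ref{sec:mon} derives a monitoring test, and Section~\ref{sec:disc} treats discrete taps. The longer proofs are in the appendices.

\section{Notation and System Modeling}\label{sec:model}
\subsection{Notation}
Products, quotients, powers, absolute values, maxima and inequalities of vectors are entrywise. In particular, $x<y$ means $x_i<y_i$ for all $i$. We write $x_+=\max(x,0)$, $[x]$ for the diagonal matrix of $x$, and $\one$ for the vector of ones.

\subsection{System Modeling}
The network is lossless and its generators hold fixed voltages. Its $n$ load buses induce a connected graph. Let $B$ be the load block of the line susceptance matrix. It is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. Thus $(B+G)^{-1}$ is entrywise positive for every diagonal $G\ge0$. The generators enter through a nonzero vector $h\ge0$, and $E=B^{-1}h$ is the no-load voltage.

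Bus $i$ feeds a susceptance $b_i>0$ through an LTC with ratio $r_i>0$, time constant $T_i>0$ and set-point $V_{0,i}$. Replacing $(r_i,b_i,T_i)$ by $(V_{0,i}r_i,V_{0,i}^2b_i,T_i/V_{0,i}^2)$ makes all set-points equal to one. The primary voltages $V$ and secondary voltages $w$ are then given by
\[
G=[b/r^2],\qquad V(r)=(B+G)^{-1}h,\qquad w(r)=V(r)/r,
\]
and the dynamics are
\begin{equation}\label{eq:dyn}
T_i\dot r_i=w_i(r)-1,\qquad i=1,\dots,n.
\end{equation}
Let $\phi(t;r)$ be the flow on $\mathbb{R}^n_{>0}$, let $\cM$ be the set of equilibria, and put $\cP=\{r>0:w(r)\ge\one\}$. When discussing \eqref{eq:dyn} we assume $\cP\ne\emptyset$, since otherwise there is no equilibrium. Then $\cP$ has a largest element $\alpha$, which is an equilibrium (\cite{liu}; see Lemma~\ref{lem:sub}). Put $\cU=\cM\setminus\{\alpha\}$.

\begin{defi}
The \emph{exact ROA} is $\cR_T=\{r>0:\phi(t;r)\to\alpha\}$. A state \emph{collapses} if its trajectory reaches the boundary of $\mathbb{R}^n_{>0}$ in finite time.
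\end{defi}

\subsection{Problem Statement}
We ask two questions.
\begin{itemize}
\item Which states lie in $\cR_T$ for every choice of $T$?
\item For a given $T$, can $\cR_T$ itself be determined efficiently to any prescribed accuracy?
\end{itemize}

\section{Characterization of the Exact ROA}\label{sec:roa}
We begin with three elementary properties. Define
\[
K=(B+G)^{-1}G,\qquad \ell=\min_i\frac{b_i}{2B_{ii}E_i},\qquad U(r)=2\sum_i b_i\log r_i-h^\top V(r).
\]
The logarithmic term in $U$ is familiar from energy functions for reactive loads \cite{davy}.

\begin{pro}\label{pro:basic}
The following hold for all $r>0$.
\begin{itemize}
\item[(a)] $0<V<E$, and $\partial V/\partial r=2K[w]$ is entrywise positive.
\item[(b)] $w_i\le r_i/(2\ell)$. A trajectory collapses if and only if one of its entries is below $2\ell$ at some time.
\item[(c)] $\partial U/\partial r_i=2b_i(1-w_i^2)/r_i$.
\end{itemize}
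\end{pro}
\begin{proof}
We have $B(E-V)=GV>0$, so $V<E$. Differentiating $(B+G)V=h$ gives the rest of (a), and (c) follows from $h^\top K=V^\top G$. Next, $b_iw_i/r_i=(B(E-V))_i\le B_{ii}E_i$. Hence an entry below $2\ell$ decreases at a speed bounded away from zero. A trajectory with no such entry stays between $2\ell\one$ and $\max(r(0),E)$, so it exists for all time.
\end{proof}

By (a), the system is cooperative; Appendix~\ref{app:known} recalls the consequences. Our quantitative results need a loading margin.

\begin{assum}\label{as:margin}
There are $\gamma\in(0,1)$ and $W>0$ with $BW+\gamma^{-2}b/W\le h$. We write $\nu=\sqrt{1-\gamma^2}$ and $p=\gamma W$.
\end{assum}

The assumption holds if the reactive power flow equations remain solvable when the demand is multiplied by $\gamma^{-2}$. For given $\gamma$ it is a convex constraint on $W$. It also holds whenever the Jacobian at $\alpha$ is nonsingular: solve $w(p)=\gamma^{-1}\one$ for $\gamma$ near one and take $W=V(p)$.

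Let $\cA(\ur)=\{r:r\ge\ur\}$ and $\cA=\bigcup_{\ur\in\cP}\cA(\ur)$. We improve on the following result, in which we have made explicit that a corner belonging to $\cU$ must be left out.

\begin{thm}[{\cite[Thms.~2 and 3]{cui}}]\label{thm:cui}
If $\cM$ is discrete, then $\cA\setminus\cU\subseteq\cR_T$, and every point of $\cU$ is unstable.
\end{thm}

Our first theorem says exactly what this estimate captures. It does not require $\cM$ to be discrete.

\begin{thm}\label{thm:all}
We have $\bigcap_{T>0}\cR_T=\cA\setminus\cU$. More precisely:
\begin{itemize}
\item[(a)] For every $T$, $\cA\setminus\cU\subseteq\cR_T$ and every point of $\cU$ is unstable.
\item[(b)] Let $r^0\notin\cA$. Any $T$ can be changed so that $r^0$ collapses, by slowing one tap by some factor and a (possibly empty) group of other taps by a second factor.
\item[(c)] If $n\ge2$ and Assumption~\ref{as:margin} holds, then $\cR_T\setminus\cA$ has nonempty interior for every $T$.
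\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

To recover the part of $\cR_T$ that $\cA$ misses, fix $T$ and define
\[
\cI_t=\{r:\phi(t;r)\in\cA\setminus\cU\},\qquad \cO_t=\{r:\phi(t;r)\ge\ell\one\},
\]
where $\phi(t;r)$ is required to exist. The set $\cA\setminus\cU$ is forward invariant, so $\cI_t$ grows with $t$. By Proposition~\ref{pro:basic}(b), $\cO_t$ shrinks. Moreover
\[
\cA\setminus\cU=\cI_0\subseteq\cI_t\subseteq\cR_T\subseteq\cO_t .
\]
We measure the gap in a box $(0,R]^n$, for any $R\ge\max_iE_i$. Put $\bar T=\max_iT_i$ and
\[
\kappa=\frac R\ell,\qquad \Theta=\frac{\bar T}{\min_iT_i},\qquad N=\frac{\sum_ib_i}{\min_ib_i},\qquad \mu=\frac{3\nu}{8\max_iT_iW_i}.
\]
The conditioning parameters are $\kappa$, $\Theta$ and $1/\nu$. They measure the local ratio of line to load susceptance, the spread of the time constants, and the closeness to the loadability limit. None of them has to grow with the network. Size enters through $N$, which is of order $n$ when the loads are comparable.

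\begin{thm}[Main theorem]\label{thm:main}
There is a universal polynomial $C=C(\kappa,\Theta,1/\nu)$ with the following property. Let Assumption~\ref{as:margin} hold, let $0<\epsilon<1$, and put
\begin{equation}\label{eq:tau}
\tau(\epsilon)=\min\left\{\frac1\mu\Big(\log\frac1\epsilon+CN\Big),\ \ C\,\bar TR\,\log(2N)\log^2\frac{2N}{\epsilon}\right\}.
\end{equation}
If $t\ge\tau(\epsilon)$, $r\in\cO_t$ and $r^+:=r+\epsilon R\one\le R\one$, then $\phi(t;r^+)\ge p$, and so $\cA(r^+)\subseteq\cI_t$. Furthermore,
\[
\cR_T=\bigcup_{t\ge0}\cI_t,\qquad \cl(\cR_T)=\bigcap_{t\ge0}\cO_t,
\]
and every state outside $\cl(\cR_T)$ collapses.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The first term in \eqref{eq:tau} gives exponential convergence at rate $\mu$. The second shows that a long succession of saddles cannot delay the decision by much. Neither depends on the number of unstable equilibria, their hyperbolicity, or the weakest coupling between taps. The proof exhibits an explicit direction in which perturbations grow while the taps move slowly, and uses $U$ to pay for the periods of fast motion.

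\begin{rem}
The rate $\mu$ has the right order near the loadability limit. For $n=1$ and $h^2>4Bb$, take $W=h/(2B)$ and $\gamma=2\sqrt{Bb}/h$. The lower equilibrium is $(1-\nu)W$, with eigenvalue $\mu_*=\nu/((1-\nu)TW)$. Trajectories that start at distance $\epsilon R/2$ on either side of it stay in $(\ell,p)$ for a time $\mu_*^{-1}\log(1/\epsilon)-O(1)$. Here $\mu_*/\mu=8/(3(1-\nu))$.
\end{rem}

\section{Stability Monitoring}\label{sec:mon}
As observed in \cite{cui}, $r\in\cA$ if and only if the second-order cone constraints
\[
BV+[b]u=h,\qquad uV\ge\one,\qquad r^2u\ge V\ge0
\]
are feasible in $(V,u)$. By Theorem~\ref{thm:all}(b), infeasibility proves that some time constants cause collapse. When the time constants are known, Theorem~\ref{thm:main} gives a test for the exact ROA that always returns a verdict.

\begin{cor}\label{cor:alg}
Let Assumption~\ref{as:margin} hold with a known $\gamma$, let $0<\epsilon<1$, and let $0<r\le(1-\epsilon)R\one$. There is an algorithm that returns one of the statements
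\[
\text{``$r$ collapses''},\qquad\text{``$\cA(r+\epsilon R\one)\subseteq\cR_T$''},
\]
and the returned statement is true. It takes $k\le C'\log^3(2N/\epsilon)$ steps, where $C'$ is a universal polynomial in $\kappa,\Theta,1/\nu$. In exact arithmetic, each step uses $O(k)$ linear solves with a single matrix $B+G$ and $O(nk^2)$ further operations.
\end{cor}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\section{Extension to Discrete Tap Dynamics}\label{sec:disc}
Now let tap $i$ take values in $\{r_i^{\min},r_i^{\min}+\Delta_i,\dots,r_i^{\max}\}$, with deadband half-width $d_i\in(0,1)$. A vector of such values is a \emph{position}. A \emph{schedule} is a sequence of sets of taps in which every tap occurs infinitely often. At each step the scheduled taps act simultaneously. Tap $i$ moves up by $\Delta_i$ if $w_i>1+d_i$ and $r_i<r_i^{\max}$, and down by $\Delta_i$ if $w_i<1-d_i$.

A run \emph{fails} if a tap is ordered below $r_i^{\min}$. It \emph{recovers} if it never fails and is eventually constant. In the final position, each secondary voltage is then within its deadband, or above it with the tap at its upper limit.

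\begin{thm}\label{thm:disc}
Suppose $\Delta_i/r_i^{\min}\le2d_i$ for all $i$. Then every step that changes the position strictly decreases $U$, so every run fails or recovers. A position $r^0$ recovers under all schedules if and only if some position $\ur\le r^0$ has $w(\ur)\ge\one-d$. This can be decided with at most $1+\sum_i(r_i^0-r_i^{\min})/\Delta_i$ linear solves.
\end{thm}
\begin{proof}
Consider a step from $r$ to $r'$ and put $\rho=r'/r$. We have $-h^\top V(r')=\min_v\{v^\top(B+[b/r'^2])v-2h^\top v\}$. Taking $v=V(r)$ gives
\[
U(r')-U(r)\le\sum_ib_i\big(w_i(r)^2(\rho_i^{-2}-1)+2\log\rho_i\big).
\]
If tap $i$ moves up, then $1<\rho_i\le1+2d_i<w_i^2$, so $2\log\rho_i\le\rho_i-\rho_i^{-1}<w_i^2(1-\rho_i^{-2})$. If it moves down, then $x=1/\rho_i\in(1,1+2d_i]$ and $w_i<1-d_i<2/(1+x)$, so $w_i^2(x^2-1)<4(x-1)/(x+1)\le2\log x$. Each moving tap thus contributes a negative term. There are finitely many positions, which proves the first claim.

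Suppose $\ur$ exists and $r\ge\ur$. If $r_i=\ur_i$, then $w_i(r)\ge w_i(\ur)\ge1-d_i$, so tap $i$ is not ordered down. Otherwise $r_i\ge\ur_i+\Delta_i$. Hence $r\ge\ur$ persists and no run fails.

Conversely, starting from $r^0$, repeatedly schedule one tap with $w_i<1-d_i$. After at most $\sum_i(r_i^0-r_i^{\min})/\Delta_i$ moves, we reach a valid $\ur$ or a failure. A finite failing sequence extends to a schedule.
\end{proof}

\section{Conclusion}
In the reactive power model, the orthant estimate is exactly the part of the ROA that does not depend on the time constants. Given the time constants and a loading margin, the rest is determined to any tolerance by the horizon \eqref{eq:tau}. This description uses the flow and is not a closed formula for the boundary. We have not optimized the polynomial $C$, which is large, or tested the method numerically. The full AC model, which need not be cooperative, remains open.

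\appendices
\section{Known Results on Cooperative Systems}\label{app:known}
\begin{thm}[{\cite[Chs.~3 and 4]{smith}}]
Let $\dot x=F(x)$ be a $C^1$ system on a positive orthant whose Jacobian has nonnegative off-diagonal entries. As long as the solutions exist, $x(0)\le y(0)$ implies $x(t)\le y(t)$. If the Jacobian is everywhere irreducible and also $x(0)\ne y(0)$, then $x(t)<y(t)$ for $t>0$. The forward transition matrices of the variational equation are nonnegative.
\end{thm}
The transition matrices are invertible and $\dot x$ solves the variational equation. Hence each of the conditions $\dot x\ge0$ and $\dot x<0$ persists in time. In particular, $\cA(\ur)$ is forward invariant for $\ur\in\cP$.

\section{Supporting Lemmas}
Fix $r^0>0$ and a set $S$ of taps. The \emph{$S$-system} is \eqref{eq:dyn} with the taps outside $S$ frozen at their values in $r^0$. It is cooperative. We regard its states as vectors in $\mathbb{R}^n_{>0}$.

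\begin{lem}\label{lem:sub}
Suppose some state of the $S$-system has $w_S\ge\one$.
\begin{itemize}
\item[(a)] There is a largest such state $\alpha^S$, and it is an equilibrium. Every trajectory starting with $r_S\ge E_S$ has $w_S<\one$ throughout and decreases to $\alpha^S$.
\item[(b)] If $e\ne\alpha^S$ is an equilibrium, there are states $r'\ge e$, $r'\ne e$, arbitrarily near $e$, with $w_S(r')\ge\one$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Since $V<E$, such a trajectory starts with $w_S<\one$, and this persists. Every state with $w_S\ge\one$ has $r_S<E_S$, so it bounds the trajectory from below. The limit is therefore an equilibrium that dominates all these states.

(b) We use the variables $(V,u)$, $u=V/r^2$, from \cite{cui}. Let $(V',u')$ be a proper convex combination of their values at $e$ and $\alpha^S$, and put $r'=\sqrt{V'/u'}$. Then $BV'+[b]u'=h$, so $V(r')=V'$. For $i\in S$, both endpoints have $V_iu_i=1$, so $w_i(r')^2=V_i'u_i'\ge1$ by Cauchy--Schwarz. Each $r_i'^2$ is a mean of $e_i^2$ and $(\alpha_i^S)^2$ with positive weights. Thus the frozen entries are unchanged, $r'\ge e$ and $r'\ne e$. Let the weight on $\alpha^S$ tend to zero.
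\end{proof}

The next lemma is a version of \cite[Lem.~1]{cui} that needs no genericity.

\begin{lem}\label{lem:order}
If $r\in\cP$, $e\in\cM$, $r\le e$ and $r\ne e$, then $e=\alpha$.
\end{lem}
\begin{proof}
Suppose $e\ne\alpha$ and put $v=V(r)$. Proposition~\ref{pro:basic}(a) gives $r\le v<e<\alpha$. Since $Bv=h-bv/r^2\le h-b/v$,
\[
B(e-v)\ge\frac{b(e-v)}{ev},\qquad B(\alpha-e)=\frac{b(\alpha-e)}{e\alpha}.
\]
Pair the first relation with $\alpha-e$ and the second with $e-v$. Symmetry of $B$ gives
\[
\sum_i\frac{b_i(e_i-v_i)(\alpha_i-e_i)}{e_i}\Big(\frac1{v_i}-\frac1{\alpha_i}\Big)\le0 .
\]
Every term is positive, a contradiction.
\end{proof}

\begin{lem}\label{lem:p}
Under Assumption~\ref{as:margin}, $p\in\cP\setminus\cM$, $\cA(p)\subseteq\cA\setminus\cU$, and $2\ell\one\le p<W<\alpha<E$.
\end{lem}
\begin{proof}
The assumption reads $(B+[b/p^2])W\le h$. Hence $V(p)\ge W$ and $w(p)\ge\gamma^{-1}\one$. It follows that $\alpha=V(\alpha)>V(p)\ge W$. The other claims follow from Lemma~\ref{lem:order} and Proposition~\ref{pro:basic}.
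\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\begin{proof}
(a) Let $r\ge\ur\in\cP$ and $r\notin\cU$. The trajectory from $\max(r,E)$ bounds that of $r$ from above and tends to $\alpha$. It remains to find a lower bound that tends to $\alpha$.

If $\ur\notin\cU$, its trajectory is nondecreasing and tends to an equilibrium, which is $\alpha$ by Lemma~\ref{lem:order}. If $\ur\in\cU$, then $r\ne\ur$, so $\phi(1;r)>\ur$. Thus $\phi(1;r)$ dominates one of the points $r'$ that Lemma~\ref{lem:sub}(b) provides near $\ur$. The trajectory of $r'$ increases to an equilibrium above $\ur$ and distinct from it, which is again $\alpha$. These points $r'$ also show that $\ur$ is unstable.

(b) Call $S$ \emph{admissible} if $\alpha^S$ exists and $\alpha^S\le r^0$. The empty set is admissible, with $\alpha^\emptyset=r^0$. Choose a maximal admissible $S$ and put $y=\alpha^S$. Since $r^0\notin\cA$, we have $y\notin\cP$, so $w_j(y)<1$ for some $j\notin S$. The set $S'=S\cup\{j\}$ is not admissible. Hence $y$ has a neighborhood in which $w_j<1$ and no point dominates $\alpha^{S'}$, if the latter exists.

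Take a point of this neighborhood on the decreasing trajectory of Lemma~\ref{lem:sub}(a), or $y$ itself if $S=\emptyset$, and raise its $j$th entry slightly. We obtain a state $z$ of the $S'$-system, in the same neighborhood, with
\[
z_{S'}>y_{S'},\qquad w_{S'}(z)<\one .
\]
For any positive time constants, the $S'$-trajectory from $z$ collapses. Otherwise it would decrease to a positive equilibrium $e$ with $e_{S'}<z_{S'}$, and $e\ne\alpha^{S'}$ by the choice of neighborhood. Lemma~\ref{lem:sub}(b) would then give $r'\ne e$ with $e\le r'\le z$ and $w_{S'}(r')\ge\one$. The trajectory would stay above $r'$, a contradiction.

The $S$-trajectory from $r^0$ tends to $y$, because it lies between $y$ and a trajectory from Lemma~\ref{lem:sub}(a). At some time $t_1$ it is therefore strictly below $z$ in all entries of $S'$. By continuous dependence on $1/T_j$, this remains true when tap $j$ is released with a sufficiently large time constant. Fix such a constant. By comparison with the trajectory from $z$, some entry is below $2\ell$ at a finite time $t_2$. This remains true when the other taps are released and slowed by a sufficiently large common factor. Proposition~\ref{pro:basic}(b) gives collapse.

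Points of $\cU$ never lie in $\cR_T$, so (a) and (b) give the stated identity.

(c) By (a) and Lemma~\ref{lem:p}, $\cR_T=\bigcup_t\{r:\phi(t;r)>p\}$, which is open. Let $\ur$ minimize the first entry over the compact set $\cP$. The point $(\ur_1,E_2,\dots,E_n)$ lies in $\cA$ and is not an equilibrium, so it lies in $\cR_T$. All nearby points with a smaller first entry lie in $\cR_T\setminus\cA$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Reduction}
The union formula follows from $\alpha>p$ and Lemma~\ref{lem:p}. By Proposition~\ref{pro:basic}(b), $\bigcap_t\cO_t$ is the set of states that do not collapse. This set is closed and contains $\cR_T$. The horizon bound, applied with $R$ large and $\epsilon\to0$, places it in $\cl(\cR_T)$. So only the horizon bound needs proof.

Divide $r,V,h,W$ by $R$, $b$ by $R^2$, $T$ by $\bar T$, and time by $\bar TR$. This preserves $\kappa,\Theta,\nu,N$ and $\mu t$, and makes $R=\bar T=1$. Below, $C$ denotes universal polynomials in $\kappa,\Theta,1/\nu$ that may change from line to line. Put
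\[
\cD=[1/\kappa,1]^n,\qquad \|x\|^2=\sum_ib_ix_i^2,\qquad \underline b=\min_ib_i .
\]

Suppose $r^0\in\cO_{t_*}$, $r^0+\epsilon\one\le\one$ and $\phi(t_*;r^0+\epsilon\one)\not\ge p$. We show that $t_*$ is at most each term of \eqref{eq:tau}; enlarging $C$ then proves the theorem. By comparison and invariance,
\[
r(t,s):=\phi(t;r^0+s\one)\in\cD\setminus\cA(p)\qquad(0\le t\le t_*,\ 0\le s\le\epsilon).
\]
The sensitivity $\xi=\partial r/\partial s$ is positive and satisfies $\xi(0)=\one$ and $\dot\xi=J\xi$, where
\[
T_ir_i(Jx)_i=2(K[w]x)_i-w_ix_i .
\]
Write $\langle\cdot\rangle$ for the average over $s\in[0,\epsilon]$. Since the trajectories stay in $\cD$,
\begin{equation}\label{eq:avg}
\langle b^\top\xi\rangle\le N\underline b/\epsilon .
\end{equation}
Proposition~\ref{pro:basic}(c) gives
\begin{equation}\label{eq:diss}
\dot U=-\sum_i\frac{2b_i}{T_ir_i}(w_i+1)(w_i-1)^2\le-2\|w-\one\|^2 .
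\end{equation}

\subsection{Estimates on the Box}
The matrix $G^{1/2}KG^{-1/2}$ is symmetric with spectrum in $(0,1)$, and $[b]\le G\le\kappa^2[b]$ on $\cD$. Hence $\|K\|\le\kappa$ there. Also $w\le\kappa\one$, so $\partial w/\partial r=[r]^{-1}(2K-I)[w]$ has norm at most $C$. Define
\[
\delta=\nu^2/16,\qquad \psi^0=\big((1-2\delta)W-r\big)_+,\qquad X=\|\psi^0\|^2+\|w-\one\|^2 .
\]

\begin{lem}\label{lem:box}
For $r\in\cD$:
\begin{itemize}
\item[(a)] $w\ge\omega\one$, where $\omega=\kappa^{-\kappa^2}$. In particular, $\log(1/\omega)\le C$.
\item[(b)] $|U(r)-U(\alpha)|\le CX$ and $X\le CN\underline b$.
\item[(c)] If $r\not\ge p$, then $\psi_i^0\ge1/C$ for some $i$, and so $X\ge\underline b/C$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Put $m=\kappa^2$, $\theta=\alpha/E$ and $v=E\theta^m$. Multiply the tangent inequality $\theta_k^m\ge m\theta_i^{m-1}\theta_k-(m-1)\theta_i^m$, an equality for $k=i$, by $B_{ik}E_k$ and sum over $k$. Since $B\alpha=h-b/\alpha$,
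\[
(Bv)_i\le h_i\big(m\theta_i^{m-1}-(m-1)\theta_i^m\big)-mb_iv_i/\alpha_i^2\le h_i-G_{ii}v_i .
\]
Here the coefficient of $h_i$ is at most one, by the tangent inequality at the point $1$. Thus $w\ge V\ge v=\alpha\theta^{m-1}\ge\kappa^{-m}\one$.

(b) The bound on $X$ is immediate. Assumption~\ref{as:margin} gives
\[
B(\alpha-W)\ge\gamma^{-2}b/W-b/\alpha\ge\gamma^{-2}[b/(\alpha W)](\alpha-W).
\]
A symmetric matrix with nonpositive off-diagonal entries that maps a positive vector to a nonnegative one is positive semidefinite. Hence $B-\gamma^{-2}[b/(\alpha W)]$ is positive semidefinite.

Put $x=V-\alpha$ and $\tilde r=r+\psi^0\ge(1-2\delta)W$. Then
\[
Bx=b\Big(\frac1\alpha-\frac wr\Big)=b\Big(\frac{x}{\alpha\tilde r}+g\Big),\qquad
g=\frac{\tilde r-V}{\alpha\tilde r}+\frac1{\tilde r}-\frac wr,
\]
and $|g|\le C(\psi^0+|w-\one|)$. Pairing with $x$ yields
\[
\tfrac78\nu^2\|x\|^2\le\Big(\frac1{\gamma^2}-\frac1{1-2\delta}\Big)\sum_i\frac{b_ix_i^2}{\alpha_iW_i}\le C\|x\|\sqrt X .
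\]
So $\|r-\alpha\|\le\|x\|+\|w-\one\|\le C\sqrt X$. On the segment from $\alpha$ to $r$ we have $\|w-\one\|\le C\|r-\alpha\|$. Integrating Proposition~\ref{pro:basic}(c) along it gives $|U(r)-U(\alpha)|\le C\|r-\alpha\|^2$.

(c) If $r_i<\gamma W_i$, then $\psi_i^0\ge\frac38\nu^2W_i\ge\frac38\nu^2/\kappa$, because $\gamma\le1-\nu^2/2$.
\end{proof}

Next we construct the growing direction. A \emph{profile} is a convex function $\chi$ on $\mathbb{R}$, continuously differentiable where it is positive, with $(a-2\delta)_+\le\chi(a)\le(a-\delta)_+$. Where $\chi>0$, convexity gives $0\le\chi'\le1$ and $\chi(a)\le(a-\delta)\chi'(a)$. Set
\[
a_i=1-r_i/W_i,\qquad \hat a_i=1-V_i/W_i,\qquad \psi_i=W_i\chi(a_i).
\]
Then $\psi^0\le\psi<\one$. Along \eqref{eq:dyn} we have $T_ir_i\dot a_i=\hat a_i-a_i$.

\begin{lem}\label{lem:grow}
For every profile,
\begin{equation}\label{eq:key}
2K\psi\ge(1+\tfrac34\nu)(W-V)_+ .
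\end{equation}
If $\psi_i>0$ and $|w_i-1|\le\nu/8$, then
\begin{equation}\label{eq:good}
2(1-\tfrac18\nu)(K\psi)_i-w_i\psi_i-T_ir_i\dot\psi_i\ge\tfrac38\nu\psi_i .
\end{equation}
\end{lem}
\begin{proof}
Put $y=r/p$ and $c=1+\frac34\nu\le\frac74$. Assumption~\ref{as:margin} gives $(B+G)(W-V)\le G[W](\one-y^2)$, so $W-V\le K[W](\one-y^2)$. Since $a_i=1-\gamma y_i$, minimizing over $y_i$ gives
\[
a_i-\frac c2(1-y_i^2)\ge\frac{\nu^2-(c-1)^2}{2c}=\frac{7\nu^2}{32c}\ge2\delta .
\]
Thus $2\psi\ge c[W](\one-y^2)$. Together with $\psi\ge0$, this proves \eqref{eq:key}.

For \eqref{eq:good}, drop the index $i$ and put $A=1+\nu/2\le(1-\nu/8)c$. We have $\hat a_+\ge\chi'\hat a$ and $|\hat a-a|=|w-1|r/W\le\nu/8$. The left side of \eqref{eq:good}, divided by $W$, is therefore at least
\begin{align*}
A\chi'\hat a-w\chi-\chi'(\hat a-a)&=\chi'\big(Aa+\tfrac\nu2(\hat a-a)\big)-w\chi\\
&\ge A\chi'\,(a-\delta)-w\chi\ \ge\ (A-w)\chi\ \ge\ \tfrac38\nu\chi .\qedhere
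\end{align*}
\end{proof}

\subsection{The First Bound}
Put $\Lambda=\delta^{-1}\log(1/\omega)\le C$. Let $\chi$ vanish on $(-\infty,\delta]$ and satisfy
\[
\chi'(a)=\min\{1,\ \omega\exp(\Lambda(a-\delta))\}\qquad(a>\delta).
\]
This is a profile, because $\chi'=1$ for $a\ge2\delta$. It also satisfies $\chi'\le\omega+\Lambda\chi$.

Let $D=\max_k|w_k-1|$ and consider an index with $\psi_i>0$, so that $r_i<W_i$. If $D\le\nu/8$, then \eqref{eq:good} gives $(J\psi-\dot\psi)_i\ge\mu\psi_i$. For any $D$, we use \eqref{eq:key}, Lemma~\ref{lem:box}(a), $a\chi'\ge\chi$ and $\hat a_+\le1$ to get
\[
\frac{T_ir_i}{W_i}(J\psi-\dot\psi)_i\ge\omega\hat a_+-w_i\chi-\chi'(\hat a-a)
\ge(\omega-\chi')\hat a_++(1-w_i)\chi\ge-(\Lambda+D)\chi .
\]
Applying the last estimate when $D>\nu/8$, and noting that $\mu\le C$, we obtain
\[
J\psi-\dot\psi\ge(\mu-CD^2)\psi\qquad\text{for almost every }t.
\]
This includes the entries with $\psi_i=0$, for which $\dot\psi_i=0$ almost everywhere and $(J\psi)_i\ge0$.

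Thus $\zeta=\exp\big(\int_0^t(\mu-CD^2)\big)\psi$ is Lipschitz, with $\dot\zeta\le J\zeta$ and $\zeta(0)\le\xi(0)$. Variation of constants gives $\xi\ge\zeta$. By \eqref{eq:diss} and Lemma~\ref{lem:box}(b), $\int_0^{t_*}D^2\le CN$. Lemma~\ref{lem:box}(c) now yields
\[
b^\top\xi(t_*)\ge\underline b\,\exp(\mu t_*-CN)/C\qquad\text{for every }s.
\]
Comparing with \eqref{eq:avg}, we conclude that $\mu t_*\le\log(1/\epsilon)+CN$.

\subsection{The Second Bound}
From now on we use the profile $(a-2\delta)_+$, so that $\psi=\psi^0$.

\emph{Step 1: a lower bound on the sensitivity.} We claim that
\begin{equation}\label{eq:floor}
\xi>\lambda_0\psi,\qquad\text{where }\lambda_0=\frac{\omega\nu}{8\kappa\Theta}.
\end{equation}
The vectors $\kappa\Theta\xi\pm\dot r$ solve the variational equation and are nonnegative at $t=0$. Hence $\kappa\Theta\xi\ge|\dot r|\ge|w-\one|$ at all times.

The claim holds at $t=0$. Suppose it first fails through $\xi_i=\lambda_0\psi_i$; then $\psi_i>0$. Any $k$ with $|w_k-1|>\nu/8$ has $\xi_k>\lambda_0/\omega$, so $k\ne i$ and $w_k\xi_k>\lambda_0\psi_k$. Consequently $|w_i-1|\le\nu/8$, and $w_k\xi_k\ge(1-\nu/8)\lambda_0\psi_k$ for every $k$. By \eqref{eq:good}, $\dot\xi_i-\lambda_0\dot\psi_i>0$. This is impossible at a first contact, so \eqref{eq:floor} holds.

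\emph{Step 2: an entropy inequality.} We use the symmetrization behind relative entropy estimates for positive linear evolutions \cite{mmp}. Let $L\ge1$ be a parameter, on which the constants $C$ will not depend. Put $f(\lambda)=\log(1+L/\lambda)$ and $\cL=1+f(\lambda_0)$. The function $f$ is convex and decreasing, and
\begin{equation}\label{eq:f}
1-\lambda/L\le-\lambda f'(\lambda)=\frac L{L+\lambda}\le1 .
\end{equation}
In this step, sums run over the indices with $\psi_i>0$. Define
\[
\lambda_i=\xi_i/\psi_i,\qquad \pi_i=T_ir_iG_{ii}w_i\psi_i^2,\qquad Q=\sum_i\pi_if(\lambda_i).
\]
Each term $\pi_i\log(1+L\psi_i/\xi_i)$ is $C^1$ in time, with zero derivative when $\psi_i=0$. By \eqref{eq:floor}, $0\le f(\lambda_i)\le\cL$, so $0\le Q\le C\cL\|\psi\|^2$.

Where $\psi_i>0$ we have $T_i\dot\psi_i=1-w_i$ and $W_i-V_i\ge\psi_i-r_i(w_i-1)$. So \eqref{eq:key} gives
\[
T_ir_i(J\psi-\dot\psi)_i\ge\tfrac34\nu\psi_i-\eta_i,\qquad \eta:=2(I+K)|w-\one|,
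\]
and $\|\eta\|\le C\|w-\one\|$. Now use $\psi_i\dot\lambda_i=(J(\xi-\lambda_i\psi))_i+\lambda_i(J\psi-\dot\psi)_i$, and discard the nonnegative contributions of the indices $k$ with $\psi_k=0$:
\[
\pi_i\dot\lambda_i\ge\sum_k\sigma_{ik}(\lambda_k-\lambda_i)+\lambda_iG_{ii}w_i\psi_i\big(\tfrac34\nu\psi_i-\eta_i\big),
\qquad \sigma_{ik}=2(GK)_{ik}w_iw_k\psi_i\psi_k .
\]
The weights $\sigma_{ik}$ are nonnegative and symmetric, since $GK=G(B+G)^{-1}G$. Hence
\[
\sum_{i,k}\sigma_{ik}f'(\lambda_i)(\lambda_k-\lambda_i)=-\frac12\sum_{i,k}\sigma_{ik}\big(f'(\lambda_k)-f'(\lambda_i)\big)(\lambda_k-\lambda_i)\le0 .
\]
Multiplying the inequality for $\pi_i\dot\lambda_i$ by $f'(\lambda_i)<0$, summing, and using \eqref{eq:f}, we obtain
\[
\sum_i\pi_if'(\lambda_i)\dot\lambda_i\le\sum_iG_{ii}w_i\psi_i\Big(-\tfrac34\nu\psi_i+\frac{\xi_i}L+\eta_i\Big).
\]
Here $G_{ii}w_i\psi_i^2\ge b_i\psi_i^2-b_i\psi_i|w_i-1|$ and $G_{ii}w_i\le Cb_i$.

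For the remaining part $\sum_i\dot\pi_if(\lambda_i)$ of $\dot Q$, note that $|\dot\pi_i|\le Cb_i\psi_i(|\dot r_i|+|\dot w_i|)$ and $\|\dot r\|+\|\dot w\|\le C\|w-\one\|$. Altogether,
\begin{equation}\label{eq:Q}
\dot Q\le-\tfrac34\nu\|\psi\|^2+C\cL\|\psi\|\,\|w-\one\|+\frac CL\,b^\top\xi .
\end{equation}

\emph{Step 3: adding the energy.} Put $H=Q+C_1\cL^2(U(r)-U(\alpha))$, where $C_1$ is a sufficiently large constant of the same type as $C$. By \eqref{eq:diss}, \eqref{eq:Q}, Young's inequality and Lemma~\ref{lem:box}(b),
\[
\dot H\le-\frac\nu2X+\frac CL\,b^\top\xi,\qquad |H|\le C\cL^2X .
\]
By \eqref{eq:avg} and Lemma~\ref{lem:box}(c), $\langle b^\top\xi\rangle\le CN\langle X\rangle/\epsilon$. We can therefore choose $L=CN/\epsilon$ so that
\[
\frac{d}{dt}\langle H\rangle\le-\frac\nu4\langle X\rangle .
\]
Since $\log(1/\lambda_0)\le C$, this choice gives $\cL\le C\log(2N/\epsilon)$.

Let $Y=\langle H\rangle/(\cL^2\underline b)$. Lemma~\ref{lem:box}(b) and (c) give $1+|Y|\le C\langle X\rangle/\underline b\le CN$. Hence
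\[
\dot Y\le-\frac{1+|Y|}{C\cL^2}.
\]
Thus $\operatorname{sgn}(Y)\log(1+|Y|)$ decreases at rate at least $1/(C\cL^2)$, while staying in $[-\log(CN),\log(CN)]$. It follows that
\[
t_*\le C\cL^2\log(CN)\le C\log(2N)\log^2(2N/\epsilon).
\]
Restoring the time unit $\bar TR$ completes the proof. \hfill$\square$

\section{Proof of Corollary~\ref{cor:alg}}\label{app:alg}
\begin{proof}
We use the units of Appendix~\ref{app:main} and integrate \eqref{eq:dyn} by Taylor series. Let $F$ be the vector field and let $x\ge\frac32\ell\one$ be real. For complex $z$ with $\|z-x\|_\infty\le\ell/2$, we have $|z_i|\ge\ell$ and $\operatorname{Re}z_i^{-2}>0$. So $(B+[b/z^2])v=h'$ implies $B|v|\le|h'|$. Taking $h'=0$ and $h'=h$ shows that the matrix is invertible and $|V(z)|\le E$. Thus $F$ is holomorphic on this polydisc, with $\|F\|_\infty\le F_0:=2\kappa\Theta$.

The solution from $x$ is therefore holomorphic for $|t|<\ell/(2F_0)$ and stays within $\ell/2$ of $x$. Take the step $\Delta t=\ell/(8F_0)$. By Cauchy's estimates, the Taylor polynomial of degree $m$ has error at most $\ell4^{-m}$ at time $\Delta t$. Also, $F$ has Lipschitz constant at most $4F_0/\ell$ within distance $\ell/4$ of $x$. An earlier error of size at most $\ell/8$ thus grows by a factor less than two in one step.

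Take $k=\lceil\tau_2/\Delta t\rceil$ steps with $m=k+2$, where $\tau_2$ is the second term of \eqref{eq:tau}. Stop early if an iterate, including the initial one, has an entry below $\frac32\ell$. The error never exceeds $2^k\ell4^{-m}\le\ell/16$. If the stopping condition is met, the true trajectory has an entry below $2\ell$ and collapses. Otherwise $r\in\cO_{k\Delta t}$, and Theorem~\ref{thm:main} gives the second statement.

Finally, the Taylor coefficients satisfy $(B+G^{(0)})V^{(0)}=h$ and $(B+G^{(0)})V^{(j)}=-\sum_{i=1}^jG^{(i)}V^{(j-i)}$ for $j\ge1$. Those of $1/r$, $G$ and $w$ follow by entrywise convolution, and \eqref{eq:dyn} then gives $r^{(j+1)}$. This yields the stated cost.
\end{proof}

\end{document}
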